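# Binarized-domains arc-consistency on job shops: a cubic lower bound for every revision order, and a stronger filter that is near-quadratic for polynomial horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Isli [11] defined binarized-domains arc-consistency (bdAC) for Temporal Constraint Satisfaction Problems, and proposed his algorithm bdAC-3 as the filter of a job shop scheduler. We determine how far the cost of this filter can be reduced on job shops with $n$ tasks, integer data, and release and due dates within a finite horizon $H$.

We construct job shops with $H=O(n^3)$ on which every order of revisions needs $\Omega(n^3)$ successful revisions to reach the nonempty closure. This bound is tight. On consistent job shops with $H\ge n^3$, the worst case for the best order is $\Theta(n^2\min(n,\log H))$. Both results are unconditional.

We also show that a stronger filter can be cheaper. If the classical overload test is added, propagation changes direction only $O(n\log H)$ times, against $\Theta(n^2)$ in the worst case without it. The combined filter then takes $O(n^2\log n\log H)$ arithmetic operations.

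Finally, under the Orthogonal Vectors Hypothesis, no sound filter at least as strong as bdAC runs in time $O(n^{2-\varepsilon})$, even for polynomial $H$. This includes the fixpoint of precedence propagation with detectable precedences.

## 1 Introduction

Temporal Constraint Satisfaction Problems, or TCSPs [7], constrain differences of real variables to lie in given sets. Job shop scheduling is one of their standard applications. Two questions arise about any filter used in a scheduler:

1. what one application of its rules costs; and
2. how many applications are needed to reach a fixpoint.

The first question is well studied for the rules considered here [8, 16]. This work is about the second.

Isli [11] treats the constraints between an origin and the other variables as domains, and adapts Mackworth's AC-3 [14] to them. He bounds the resulting algorithm, bdAC-3, by $O(n^2R)$ calls of its procedure REVISE, where $R$ is a numerical range, and he invites improvements. For job shops with integer data and a finite horizon $H$:

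1. we show that bdAC with an overload test can be enforced in $O(n^2\log n\log H)$ operations (Theorems 1 and 2);
2. we show that a nonempty closure is reached by some sequence of $O(n^3)$ calls of REVISE, and of $O(n^2\log H)$ calls if the instance is consistent (Theorem 3);
3. we construct instances on which no sequence of calls does asymptotically better, for horizons $H\ge n^3$ (Theorem 4 and Corollary 1); and
4. we show that, under the Orthogonal Vectors Hypothesis, the exponent 2 in item 1 is optimal among all sound filters at least as strong as bdAC (Theorem 5 and Corollary 2).

### 1.1 Relevance to Artificial Intelligence

A stronger local consistency is usually expected to prune more and to cost more. Here, a test that removes no individual value lowers the worst-case cost of propagation by almost a factor $n$ when the horizon is polynomial. No heuristic for ordering the queue can achieve the same gain.

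### 1.2 Outline of the paper

Section 2 motivates the work, and Section 3 gives the background. Section 4 proves the upper bounds. Section 5 provides a way of building job shops, which Sections 6 and 7 use for the two lower bounds. Section 8 discusses related work, and Section 9 concludes. Appendix A verifies the boxes used in Section 6.

## 2 Main motivation

Earliest start times propagate forwards in time, and latest start times propagate backwards. In a convex network the two processes are independent. On a machine they interact: raising an earliest start time may fix the order of two tasks, which lowers a latest start time, which may fix the order of two other tasks, and so on.

Each change of direction uses up a pair of tasks, so there are $O(n^2)$ of them. Each can be processed in near-linear amortized time. This counting argument gives a roughly cubic bound, and we know of no better one in the literature.

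We show that the count is attained, even with small numbers. We also show that, with small numbers, it can be attained only by propagating on a machine that is already overloaded.

## 3 Job shop TCSPs

**Definition 1 (shop).** A *shop* has $n\ge2$ tasks and a horizon $H\ge 2$. Task $i$ has a machine, an integer duration $d_i\ge1$, and a *window* for its start time $X_i$. The window is a closed subinterval of $[0,H-d_i]$ with integer ends. The constraints are:

1. $p$ precedences $i\to j$, each meaning $X_j-X_i\ge d_i$; and
2. $X_j-X_i\in(-\infty,-d_j]\cup[d_i,+\infty)$, for any two tasks on the same machine.

It is a *job shop* if the precedences form disjoint chains, none of which visits a machine twice.

Shops are scheduling TCSPs in the sense of [11, Section 8], with finite due dates. A shop is given by its lists of tasks and precedences, so a job shop is described by $O(n)$ numbers. Arithmetic has unit cost, and logarithms are to base 2.

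The binarized domain $D_i$ is initially the window of $i$. A call REVISE$(i,j)$ deletes from $D_i$ the values that have no support in $D_j$. The call is *successful* if it deletes something. The loose variant of [11], used by lbdAC-3, replaces an interval $D_i$ by the convex hull of its supported values.

The *closure* is the greatest family of subsets of the windows in which every value is supported on every constraint. It contains every solution. We call it *empty* if one of its members is empty.

**Remark 1.** Line 4 of REVISE in [11] also empties a revised domain whose bounds pass a threshold computed from path-lb. We omit this line. Bounded integer data already ensure termination, and the line is unsound on shops. Two tasks of duration 5 on one machine, with windows $[0,0]$ and $[0,10]$, have path-lb $=0$, so the correct domain $[5,10]$ is emptied. Theorem 4 also holds with the line kept, since adding one isolated task released at time $H$ prevents it from ever applying.

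**Definition 2 (box).** A *box* assigns to each task a nonempty subinterval $[l_i,u_i]$ of its window, with integer ends. We also write $l(i)$ and $u(i)$. In a box:

1. the *span* of $i$ is $[l_i,u_i+d_i]$;
2. for distinct tasks on one machine, $j\to i$ is *forced* if $l_i+d_i>u_j$, and the pair is *open* if neither order is forced;
3. the *arcs* are the precedences and the forced orders; and
4. an order $j\to i$ is *respected* if $l_j+d_j\le l_i$ and $u_j+d_j\le u_i$.

The box is *stable* if all its arcs are respected.

If an order is respected, the opposite order is not forced. So a box is stable exactly when all precedences are respected and each pair on a machine is open or has a respected order. Shrinking a box preserves its arcs.

*Time reversal* replaces $X_i$ by $-X_i-d_i$. It reverses the arcs, exchanges lower and upper bounds, and preserves stability.

The next lemma is the standard description of arc-consistency on these constraints (compare [2]).

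**Lemma 1.** The closure is nonempty if and only if a stable box exists. In that case, the convex hulls of its members form the greatest stable box $B^*=(l,u)$, and the closure is
$$D_i=[l_i,u_i]\setminus\bigcup_j\,(u_j-d_i,\;l_j+d_j),\tag{1}$$
where $j$ ranges over the other tasks on the machine of $i$.

**Proof:** If $j\to i$ is respected, both ends of $j$ are supported by $u_i$, and both ends of $i$ by $l_j$. If a pair is open, the lower end of either task and the upper end of the other support each other. Hence the ends of any stable box belong to the closure.

Conversely, take the hull of a nonempty closure, and an arc $j\to i$ of it. Every compatible pair of values puts $j$ before $i$. Since $l_i$ and $u_j$ have supports, the arc is respected.

Finally, the values excluded by (1) have no support. Every other value of $[l_i,u_i]$ is supported, on each constraint, by an end of $B^*$. ∎

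The same proof shows that the fixpoint of loose revisions is $B^*$.

**Definition 3 (overload).** A box is *overloaded* if, for some machine and some interval $I$, the tasks of that machine whose spans lie in $I$ have total duration greater than the length of $I$.

This is Horn's condition [10], and it can be tested in $O(n\log n)$ time [16]. An overloaded box contains no solution, and all its sub-boxes are overloaded.

## 4 bdAC with overload checking: an algorithm and its computational analysis

A *forward step* takes an arc $j\to i$ of the current box with $l_i<l_j+d_j$, and sets $l_i=l_j+d_j$. A *forward sweep* applies forward steps until none applies. Backward steps and sweeps are their time reversals.

A step preserves every stable box contained in the current box. A sweep *fails* if it makes some $l_i$ exceed $u_i$, or if it finds a circuit of arcs. In either case the current box contains no stable box.

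> **procedure** obdAC
> 1. Let $B$ be the box of windows.
> 2. For $t=1,2,\dots$:
>    - (a) sweep forwards if $t$ is odd, and backwards otherwise;
>    - (b) if the sweep fails or $B$ is overloaded, return false;
>    - (c) if $t\ge2$ and the sweep changed nothing, return the domains (1).

**Lemma 2.** A sweep during which $f$ new orders become forced can be performed with $O(n+f)$ steps and $O((n+p+f)\log n)$ operations.

**Proof:** Consider a forward sweep, in which $u$ is constant. Sort the tasks of each machine by $u$, and build a balanced binary tree on each list. The forced predecessors of $i$ form a prefix of its list, with $i$ itself omitted. They are therefore the leaves of $O(\log n)$ subtrees.

We *settle* tasks and tree nodes recursively, each at most once. To settle a node, settle its children and store the maximum of $l_j+d_j$ over its leaves. To settle task $i$:

1. settle its predecessors by precedence, and apply the best step they offer, if any;
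2. settle the subtrees of its current forced predecessors, and apply the best step they offer, if any; and
3. repeat item 2 until it applies no step.

Meeting a task or node whose settlement is still in progress exhibits a circuit. The arcs entering $i$ depend only on $l_i$ and $u$, so a settled task never needs another step. Each execution of item 2 for $i$, other than the first and the last, uses a newly forced arc into $i$. The bounds follow. ∎

Let $B_t=(l^t,u^t)$ be the box after sweep $t$, and let $A_t$ be its set of arcs. Put
$$\sigma_t(i)=u_i^t-l_i^t+1,\qquad V_t=\prod_i\sigma_t(i).$$
The volume $V_t$ is nonincreasing, and lies between $1$ and $H^n$. The next lemma traces a change made in one sweep back to its cause in the preceding sweep.

**Lemma 3.** Let $t\ge3$. Suppose that sweeps $1,\dots,t$ succeed and that sweep $t$ changes a bound of task $v$. Then there are tasks $i,j$ on one machine, joined by an arc of $A_{t-1}\setminus A_{t-2}$, such that:

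1. sweep $t-1$ changed a bound of $j$;
2. the spans of $i$ and $j$ in $B_{t-1}$ intersect, and $\sigma_{t-1}(j)<d_i+d_j$; and
3. $\sigma_{t-1}(j)\le\sigma_{t-1}(i)\le\sigma_t(v)\,V_{t-1}/V_t$.

**Proof:** By time reversal, assume that sweep $t$ is forward. Write $u=u^{t-1}=u^t$. Since sweep $t-1$ was backward, $u_w+d_w\le u_k$ for every arc $w\to k$ of $A_{t-1}$.

The *first* step of sweep $t$ that raises a given $l_k$ uses an arc $w\to k$ of $A_{t-1}$, because the arcs entering $k$ have not yet changed. Let $\lambda$ be the value of $l_w$ at that step. Then $l_k^{t-1}<\lambda+d_w$, so
$$\sigma_{t-1}(k)>u_k-\lambda-d_w+1\ge u_w-\lambda+1.\tag{2}$$

Start with $k=v$. If $l_w$ had already been raised in this sweep before that step, repeat with $w$ in place of $k$. The steps considered occur earlier and earlier, so we obtain distinct tasks $i_1,\dots,i_r=v$ with the following properties:

- for $q\ge2$, the first step on $i_q$ uses the arc $i_{q-1}\to i_q$;
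- the first step on $i=i_1$ uses an arc $j\to i$ while $l_j$ still equals $l_j^{t-1}$.

By (2), $\sigma_{t-1}(i)>\sigma_{t-1}(j)$, and $\sigma_{t-1}(i_q)>\sigma_t(i_{q-1})$ for $q\ge2$. Hence
$$\frac{V_t}{V_{t-1}}\le\prod_{q=1}^r\frac{\sigma_t(i_q)}{\sigma_{t-1}(i_q)}\le\frac{\sigma_t(v)}{\sigma_{t-1}(i)},$$
which proves item 3.

We have $l^{t-1}=l^{t-2}$, and sweep $t-2$ left no forward step. So $j\to i$ is not in $A_{t-2}$. It must have become forced through a decrease of $u_j$ in sweep $t-1$, which proves item 1.

In $B_{t-1}$ we have $u_j<l_i+d_i$ and $l_i<l_j+d_j$. These two inequalities between integers give item 2. ∎

**Theorem 1.** Suppose that, on a shop, sweeps $1,\dots,T$ succeed, sweep $T$ changes a bound, and $B_T$ is not overloaded. Then
$$T\le 2+n\log H+64\,n(\log H+1).$$

**Proof:** Assume $T\ge 3$, and let $v_T$ be a task changed by sweep $T$. For $t=T,\dots,3$, apply Lemma 3 to $v_t$ to obtain $i_t$ and $j_t$, and put $v_{t-1}=j_t$. The $T-2$ arcs obtained are distinct. Let
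$$\rho_t=\sigma_{t-1}(i_t)/\sigma_{t-1}(j_t)\ge1.$$
We count two kinds of indices.

1. **Case 1: $\rho_t>2$.** By item 3 of the lemma,
$$\prod_{t=3}^T\rho_t\le\prod_{t=3}^T\frac{\sigma_t(v_t)}{\sigma_{t-1}(v_{t-1})}\cdot\frac{V_{t-1}}{V_t}=\frac{\sigma_T(v_T)}{\sigma_2(v_2)}\cdot\frac{V_2}{V_T}\le H^n.\tag{3}$$
The last inequality uses $\sigma_T(v_T)\le V_T$. So there are at most $n\log H$ such indices.

2. **Case 2: $\rho_t\le2$.** Call the two tasks $x$ and $y$, with $d_x\le d_y=\delta$. By item 2 of the lemma, $\sigma_{t-1}(j_t)<2\delta$, and so $\sigma_{t-1}(i_t)<4\delta$. The two spans in $B_{t-1}$ intersect, and have lengths below $3\delta$ and $5\delta$. Spans only shrink. Therefore the span of $y$ in $B_T$ lies within distance $8\delta$ of the point $l_x^T$.

   Fix $x$ and the integer $a=\lfloor\log\delta\rfloor$. All the corresponding tasks $y$ are on the machine of $x$, and have duration at least $2^a$. Their spans in $B_T$ lie in one interval of length $32\cdot2^a$. Since $B_T$ is not overloaded, there are at most 32 of them. There are $n$ choices of $x$, at most $\log H+1$ choices of $a$, and two arcs per pair. ∎

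**Theorem 2.** On a shop, obdAC returns false if the closure is empty or $B^*$ is overloaded, and returns the closure otherwise. It takes $O(n(n+p)\log n\log H)$ operations, which is $O(n^2\log n\log H)$ on a job shop.

**Proof:** The current box always contains every stable box. So false is returned only in the stated cases. When line (c) applies, no step of either kind is possible. The box is then stable, hence equal to $B^*$, and it is not overloaded.

By Theorem 1 there are $O(n\log H)$ sweeps. Fewer than $n^2$ orders become forced in total. Lemma 2 and the cost of the overload test give the bound. Formula (1) is evaluated in $O(n^2\log n)$ operations by sorting. ∎

**Remark 2 (incrementality).** As in [11, Section 12], let constraints arrive in $q$ packs, each of which narrows windows or adds precedences. Restart line 2 from the current box after each pack. By (3), the product of the $\rho_t$ in one run is at most $H$ times the ratio of its initial and final volumes, and these ratios telescope over the runs. Case 2 can be counted once, in the last box that is not overloaded. So all the runs together take $O((n+q)\log H)$ sweeps.

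**Theorem 3.** If the closure of a shop is nonempty, some sequence of $O(n^3)$ calls of REVISE reaches it. If the shop is consistent, $O(n^2\min(n,\log H))$ calls suffice.

**Proof:** Run the sweeps without the overload test, and let $T$ be their number. By Lemma 3, each sweep $t\ge3$ that changes a bound has its own arc, so $T=O(n^2)$. If the shop is consistent, none of the boxes is overloaded, so also $T=O(n\log H)$. By Lemma 2, the sweeps make $O(nT+n^2)$ steps.

Replace each step by the call of REVISE on the same pair. By induction, the domains stay inside the current box and contain the closure. They therefore end with the bounds of $B^*$. One more call per ordered pair yields (1). ∎

## 5 Building job shops from diagrams

A job is a chain, so it cannot send a bound to several tasks or collect bounds from several tasks. We use machines for this purpose. From now on, a task and its start time are denoted by the same letter.

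**Definition 4 (diagram).** A *diagram* is a sequence of *stations* together with a set of *wires*.

1. A station is either a machine with its tasks, or a *hub*. A hub is a variable with a window and no duration. Windows have integer ends, which may be negative.
2. A wire is a constraint $v\ge w+\lambda$, where $\lambda$ is an integer and $w$ belongs to an earlier station than $v$.
3. Each task has at most one incoming and one outgoing wire. A hub may have any number.

A box of a diagram is *stable* if every wire holds between the lower bounds and between the upper bounds, and every forced order is respected.

**Lemma 4.** Let $Q$ be a diagram with $S$ stations and at most $\Delta\ge1$ wires at each hub. Let $G\ge\Delta$ bound the absolute values of its numbers. One can build in linear time a job shop $J(Q)$, of linear size and with horizon $10G(S+1)$, such that:

1. every stable box of $J(Q)$ induces a stable box of $Q$;
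2. every stable box of $Q$ with $l<u$ at all hubs extends to a stable box of $J(Q)$; and
3. if $Q$ has a solution in which every wire at a hub holds with margin at least $2\Delta$, then $J(Q)$ is consistent.

**Proof:** Replace each hub $z$ by a machine with the following tasks:

- a *core*, with duration $2G$ and the window of $z$;
- for each incoming wire, a unit *in-port* $\pi$ with window $[-2G,G-1]$, where $\pi+1$ replaces $z$ in that wire;
- for each outgoing wire, a unit *out-port* $\pi$ with window $[G,4G]$, where $\pi-2G$ replaces $z$ in that wire.

Then shift station number $s$ by $10Gs$, for $1\le s\le S$. Every wire now reads $v\ge w+d_w+\ell$, with $\ell\ge5G$. Replace it by a chain $w\to c\to v$. The *connector* $c$ has duration $\ell$, a machine of its own, and the largest window that the horizon allows. The result is a job shop. Below, cores and ports are described before the shift.

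1. In any box, the windows force each in-port before its core, and the core before each out-port. In a stable box these orders are respected. Adding the inequalities along ports and connectors gives the wires of $Q$, with each core standing for its hub.

2. Give the core of $z$ the interval $[l_z,u_z]$, its in-ports $[l_z-1,u_z-1]$, and its out-ports $[l_z+2G,u_z+2G]$. Two ports of the same kind form an open pair, since $l_z+1\le u_z$. Every other pair on this machine has a respected order. Give each connector the interval of its predecessor $w$, translated by $d_w$.

3. Start the core at $z$. Pack the in-ports immediately before it and the out-ports immediately after it. A wire loses at most $\Delta$ at each end, so every connector fits. ∎

## 6 A lower bound for every revision order

**Theorem 4.** Let $N\ge2$. There are job shops with $O(N)$ tasks and nonempty closure, as follows.

- **Family I:** the horizon is $O(N^3)$, and reaching the bounds of $B^*$ takes at least $N^3/2$ successful calls.
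- **Family II:** for each $1\le K\le N$, the job shop is consistent, the horizon is $O(N^24^K)$, and reaching the bounds of $B^*$ takes at least $KN^2/2$ successful calls.

The bounds hold for every sequence of calls of REVISE or of its loose variant.

The construction uses a diagram that turns each decrease of an upper bound into one increase of a lower bound. It does so about $KN$ times with only $O(N)$ tasks. We connect it to its time reversal, so that the two copies take turns.

### 6.1 The stepper

The two families use the following parameters, for $1\le k\le K$.

| | $K$ | $A$ | $W_k$ |
|---|---|---|---|
| Family I | $N$ | $2N^2$ | $3N^2+(K-k)(N+1)$ |
| Family II | at most $N$ | $1$ | $40N\cdot4^{K-k}$ |

In both, $W_k-W_{k+1}\ge N+1$ and $W_K\ge A+2N$.

Put $W=W_1+1$ and $T=K(N+1)$. The *levels* $w_0>w_1>\dots>w_T>0$ are $W$ and the numbers $W_k-j$, for $1\le k\le K$ and $0\le j\le N$. Put $w_t=w_T$ for $t>T$. Let $\theta_k$ be the level immediately above $W_k$.

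The *stepper* has the following stations, in this order:

1. $K$ machines $\{g_k,h_k\}$;
2. one machine with tasks $a_1,\dots,a_N,b_1,\dots,b_K$; and
3. hubs $x\in[-W,0]$ and $y\in[0,W]$.

| Task | Duration | Window | Outgoing wire |
|---|---|---|---|
| $g_k$ | $1$ | $[0,2W]$ | $y\ge g_k$ |
| $h_k$ | $W+\theta_k+1$ | $[-W,2W]$ | $b_k\ge h_k-1$ |
| $a_j$ | $A$ | $[j-A,2W]$ | $y\ge a_j+A-2j+1$ |
| $b_k$ | $W_k+2-A$ | $[-W,2W]$ | $x\ge b_k-W_k$ |

As $u(y)$ descends through the levels, the pair $g_k,h_k$ first raises $l(b_k)$ to 0. Then $b_k$ is pushed past $a_1,\dots,a_N$, one task per level.

**Lemma 5.** For every $t\ge0$:

1. every stable box of the stepper with $u(y)\le w_t$ has $l(x)\ge-w_{t+1}$; and
2. some stable box gives $y$ the interval $[0,w_t]$ and $x$ the interval $[-w_{t+1},0]$.

**Proof:** For item 1 it suffices to take $t<T$. Write $w_{t+1}=W_k-j$.

We have $u(g_k)\le u(y)\le\theta_k$, while $l(h_k)+d_{h_k}\ge\theta_k+1$. So $g_k\to h_k$ is forced. It follows that $l(h_k)\ge1$ and $l(b_k)\ge0$.

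Suppose that $l(b_k)\ge i-1$, where $1\le i\le j$. Then $u(y)\le w_t=W_k-j+1\le W_k-i+1$, and so
$$u(a_i)\le u(y)-A+2i-1\le W_k+i-A<l(b_k)+d_{b_k}.$$
Thus $a_i\to b_k$ is forced, and $l(b_k)\ge i$. By induction, $l(b_k)\ge j$, and therefore $l(x)\ge j-W_k$.

The box for item 2 is given and verified in Appendix A. ∎

### 6.2 Proof of Theorem 4

**The job shop.** Take the stepper and its time reversal. In the latter, hubs are negated, and wires and the order of stations are reversed. Identify the reversed copy of $x$, whose window is $[0,W]$, with $y$. Write $x'$ for the reversed copy of $y$, whose window is $[-W,0]$.

List the machines of the stepper first, then $x,y,x'$, then the reversed machines. Add the wire $x'\ge x$, and call the resulting diagram $Q$. Lemma 4 applies with $\Delta=3N$, $G=O(W)$ and $S=O(N)$. This gives the stated sizes and horizons.

In $J(Q)$, cut the connector of $x'\ge x$ into a chain of $N$ tasks $z_1,\dots,z_N$, each with its own machine and the largest possible window. The conclusions of Lemma 4 are unaffected. Let $z_0$ and $z_{N+1}$ be the two ports of this wire. After subtracting a constant from each start time, the constraints along the chain read
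$$x\le z_0\le z_1\le\dots\le z_{N+1}\le x'.$$
In these coordinates, each window on the chain contains $[-W,0]$.

**The closure.** Apply Lemma 5(2) with $t=T$ to both copies. This gives a stable box of $Q$ with $l<u$ at all hubs, so the closure is nonempty.

In any stable box of $Q$, Lemma 5(1) and its reversal give
$$u(y)\le w_t\ \Rightarrow\ l(x)\ge-w_{t+1}\ \Rightarrow\ l(x')\ge-w_{t+1}\ \Rightarrow\ u(y)\le w_{t+2}.$$
Since $u(y)\le w_0$, we get $l(x)\ge-w_T$. Consequently, each of the $T$ values $-w_0,\dots,-w_{T-1}$ must be deleted from the domain of each of $z_1,\dots,z_N$.

**One call deletes at most two of these values.** Fix $1\le r\le N$ and $t<T$. Apply Lemma 5(2) with index $t+1$ to the stepper, and with index $t$ to its reversal. The two boxes agree on $y$, and give
$$x\in[-w_{t+2},0],\qquad y\in[0,w_{t+1}],\qquad x'\in[-w_t,0].$$
Extend them as in the proof of Lemma 4(2), except along the chain. There, give $z_0,\dots,z_{r-1}$ the interval of $x$, and give $z_r,\dots,z_{N+1}$ the interval of $x'$.

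The only condition of stability that fails is $l(z_{r-1})\le l(z_r)$. As in Lemma 1, every end of this box is supported by ends of this box, except for the value $-w_t$ of $z_r$. So no end can be deleted before that value has been deleted.

Now consider a call that deletes some of $-w_0,\dots,-w_{T-1}$ from the domain of $z_r$, and let $t$ be the least index deleted. Just before the call, $-w_t$ is present. Hence $-w_{t+2}$ is still in the domain of $z_{r-1}$, and $0$ is still in the domain of $z_{r+1}$. These two values support every value of $z_r$ in $[-w_{t+2},0]$, and $z_r$ has no other neighbours. So the call deletes at most the two listed values $-w_t$ and $-w_{t+1}$.

A call changes only one domain. At least $NT/2\ge KN^2/2$ successful calls are therefore needed.

**Consistency of Family II.** In the stepper, set $g_k=0$, $h_k=1$, $a_j=j-1$ and $b_k=W_k/2$. The tasks $a_j$ end by time $N\le W_K/2$. For $k\ge2$, task $b_k$ ends at $3W_k/2+1\le W_{k-1}/2$. So no two tasks on a machine overlap, and the wires $b_k\ge h_k-1$ hold.

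The wires at hubs have margin at least $6N=2\Delta$ whenever $x\ge-14N$ and $y\ge6N$. Use this schedule and its reversal, with $x=-14N$, $y=6N$ and $x'=-6N$. The wire $x'\ge x$ has margin $8N$. Lemma 4(3) applies. ∎

**Corollary 1.** Consider job shops with at most $n$ tasks and horizon at most $H$, where $H\ge n^3$. The worst-case length of a shortest sequence of calls of REVISE that reaches the closure is:

1. $\Theta(n^3)$ over those with nonempty closure; and
2. $\Theta(n^2\min(n,\log H))$ over the consistent ones.

**Proof:** Combine Theorems 3 and 4. For large $n$, take $N$ to be a sufficiently small constant multiple of $n$. In Family II, take $K$ to be a sufficiently small constant multiple of $\min(N,\log H)$. ∎

**Remark 3.** The proof of Theorem 3 simulates $s$ sweeps by $O(ns+n^2)$ calls. So Family I needs $\Omega(n^2)$ sweeps if the overload test is omitted. Likewise, Family II shows that Theorem 1 is tight up to a constant factor for $n^3\le H\le2^n$.

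## 7 A conditional lower bound for every filter as strong as bdAC

In the Orthogonal Vectors problem, one is given $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N\in\{0,1\}^\kappa$, and asks whether $\alpha_k\cdot\beta_j=0$ for some $k,j$. The *Orthogonal Vectors Hypothesis* states that for each $\varepsilon>0$ there is a $c$ such that no $O(N^{2-\varepsilon})$-time algorithm solves the problem for $\kappa=c\log N$. It follows from the Strong Exponential Time Hypothesis [17].

**Theorem 5.** From such vectors one can build, in $O(N\kappa)$ operations, a job shop with $O(N\kappa)$ tasks and a horizon polynomial in $N+\kappa$, such that:

1. if there is no orthogonal pair, its closure is empty; and
2. if there is an orthogonal pair, it is consistent.

**Proof:** Put
$$\Delta=2N+\kappa,\quad \mu=2\Delta,\quad U=5\mu,\quad \Lambda=(2N+2)U,\quad E=N\Lambda.$$
We apply Lemma 4 to the diagram with the following stations, in this order:

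1. machines $\{g_k,h_k\}$, for $2\le k\le N$;
2. hubs $x_1,\dots,x_N$, then $y_1,\dots,y_\kappa$, then $z_1,\dots,z_N$;
3. a main machine; and
4. machines $\{g'_k,h'_k\}$, for $2\le k\le N$.

The tasks of items 1 and 4 have duration $E$ and window $[0,E]$. The hubs have window $[0,(N+1)U]$, except that the window of $x_1$ starts at $U$. The main machine has the following tasks, for $1\le j,k\le N$:

- a unit task $f_j$, fixed at $j\Lambda-1$;
- a unit task $a_j$, with window $[(j-1)\Lambda,\;(j-1)\Lambda+(N+1)U]$;
- a task $b_k$ of duration $\Lambda-1-kU$, with window $[0,2E]$ if $k<N$, and $[0,E-1]$ if $k=N$.

Note that $d_{b_k}>(N+1)U$. The wires are:

- $y_s\ge x_k$, whenever $\alpha_k[s]=1$;
- $z_j\ge y_s$, whenever $\beta_j[s]=1$;
- $a_j\ge z_j+(j-1)\Lambda$, for all $j$;
- $g'_k\ge b_{k-1}-E+1$, $\;h'_k\ge g_k$ and $x_k\ge h_k-E+kU$, for $2\le k\le N$.

Call $a_j-(j-1)\Lambda$ the *offset* of $a_j$. Task $b_k$ fits between $a_j$ and $f_j$ exactly when this offset is less than $kU$.

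**Case 1: there is no orthogonal pair.** Suppose that the diagram has a stable box. We show by induction on $k$ that $l(x_k)\ge kU$ and $l(b_k)\ge E$. The first inequality holds for $k=1$.

Assume $l(x_k)\ge kU$. Each $\beta_j$ shares a 1 with $\alpha_k$, so $l(a_j)\ge(j-1)\Lambda+kU$ for all $j$.

Suppose that $l(b_k)\ge(j-1)\Lambda$. Then $a_j\to b_k$ is forced, so $l(b_k)\ge(j-1)\Lambda+kU+1$. Now $l(b_k)+d_{b_k}\ge j\Lambda$, which forces $f_j\to b_k$ and gives $l(b_k)\ge j\Lambda$. Applying this for $j=1,\dots,N$ yields $l(b_k)\ge E$.

For $k=N$, this contradicts the window of $b_N$. For $k<N$, it gives $l(g'_{k+1})\ge1$, which forces $h'_{k+1}\to g'_{k+1}$. Hence $u(g_{k+1})\le u(h'_{k+1})\le0$. This forces $g_{k+1}\to h_{k+1}$. So $l(h_{k+1})\ge E$, and $l(x_{k+1})\ge(k+1)U$.

Thus no stable box exists. By Lemmas 1 and 4(1), the closure is empty.

**Case 2: $\alpha_{k^*}\cdot\beta_{j^*}=0$.** We give a solution.

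1. For $2\le k\le k^*$, set $g_k=h'_k=0$ and $h_k=g'_k=E$. For $k>k^*$, set $g_k=h'_k=E$ and $h_k=g'_k=0$.
2. Set $x_k=kU+\mu$ for $k\le k^*$, and $x_k=\mu$ otherwise.
3. Set each $y_s$, and then each $z_j$, to $\mu$ plus the largest value wired into it, or to $\mu$ if there is none. Give $a_j$ the offset $z_j+\mu$.

Every offset is at most $k^*U+4\mu<(k^*+1)U$. No path of wires leads from $x_{k^*}$ to $z_{j^*}$. So the offset of $a_{j^*}$ is at most $(k^*-1)U+4\mu<k^*U$.

We can therefore put $b_{k^*}$ between $a_{j^*}$ and $f_{j^*}$. We put the tasks $b_k$ with $k>k^*$ into distinct gaps among the other $N-1$. For $k<k^*$, we start $b_k$ at $E+(k-1)\Lambda$.

No two tasks on a machine overlap. The tasks $b_k$ with $k\ge k^*$ start before $E$, and the others start before $2E$. Hence the window of $b_N$ and the wires into the tasks $g'_k$ are satisfied. The wires $h'_k\ge g_k$ hold with equality, and every wire at a hub has margin at least $\mu$. Lemma 4(3) applies. ∎

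Call a filter *sound* if it never rejects a consistent instance. Call it *at least as strong as bdAC* if it rejects every instance whose closure is empty.

**Corollary 2.** Under the Orthogonal Vectors Hypothesis, no sound filter at least as strong as bdAC runs in time $O(n^{2-\varepsilon})$ on job shops, for any $\varepsilon>0$. This holds even for horizons polynomial in $n$.

**Proof:** Such a filter distinguishes the two cases of Theorem 5. For $\kappa=c\log N$, the job shop has $O(N\log N)$ tasks. ∎

## 8 Related work

### 8.1 Arc-consistency

The closest work is Isli's [11], from which we take the filter, the scheduling model, and the number of calls of REVISE as a measure of cost. Theorem 4 applies to his bdAC-1, bdAC-3 and lbdAC-3 under any queue discipline. It does not apply to wbdAC-3, which ignores a disjunctive constraint until the search has resolved it.

Kong, Lee and Li [12] study arc-consistency on convex temporal networks. Comin and Rizzi [6] give strongly polynomial algorithms for restricted disjunctions of bounds on individual time points. Neither setting includes the disjunctions of a machine.

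Berkholz and Verbitsky [3] prove lower bounds on arc-consistency propagation for general finite-domain networks. Bordeaux et al. [4] show that bounds propagation on integer linear constraints has an NP-complete fixpoint problem. Both works use constraints that a job shop does not provide.

### 8.2 Propagation in scheduling

Forced orders are the pairwise immediate selections of Carlier and Pinson [5], and the detectable precedences of Vilím et al. [16]. The use of balanced trees in Lemma 2 is in the spirit of [16]. Alternating sweeps over the two kinds of bounds is also a familiar method, used for instance in [13]. The new part of Section 4 is the bound on the number of sweeps.

One application of detectable precedences takes $O(n\log n)$ time [16], or linear time after sorting [8]. Their common fixpoint with the precedence constraints, when they do not fail, is a stable box. Corollary 2 therefore applies to that fixpoint. It continues to apply when any other sound rules are added, such as edge finding or the filter of [9].

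Mercier and Van Hentenryck [15] drew attention to the difference between one application of a scheduling rule and its fixpoint. They proved, among other results, that the fixpoint of disjunctive edge finding can be reached in strongly polynomial time. We take up the same question for the pairwise rule on a whole job shop, and obtain matching exponents.

The 3SUM and APSP hypotheses have recently been refuted [1]. Corollary 2 uses neither of them, and to our knowledge the Orthogonal Vectors Hypothesis remains open. All our other results, including the reduction in Theorem 5, are unconditional.

## 9 Summary and future work

For job shops with integer data and a polynomial horizon, we have shown that:

1. enforcing bdAC by revisions takes $\Omega(n^3)$ calls in the worst case, whatever their order;
2. bdAC with overload checking can be enforced in $O(n^2\log^2n)$ operations; and
3. under the Orthogonal Vectors Hypothesis, no sound filter at least as strong as bdAC has an exponent below 2.

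Two questions remain. First, the cubic bound concerns algorithms that proceed by revisions. We do not know whether another method computes the exact closure of an overloaded job shop in truly subcubic time. Second, we do not know whether Theorem 1 extends to rules that add up the durations of several tasks, such as edge finding.

## Appendix A: The stable boxes of the stepper

We prove Lemma 5(2). Write $w_{t+1}=W_k-j$. Unless $(k,j)=(K,N)$, we have
$$w_t\ge W_k-j+1.\tag{4}$$
Give $y$ the interval $[0,w_t]$, give $x$ the interval $[j-W_k,0]$, and give the tasks the following intervals.

| Task | Case | Interval |
|---|---|---|
| $g_c$ and $h_c$ | $c\le k$ | $[0,0]$ and $[1,1]$ |
| $g_c$ and $h_c$ | $c>k$ | $[0,\theta_c+1]$ and $[-W,1]$ |
| $a_i$ | $i\le j$ | $[i-A,\;N]$ |
| $a_i$ | $i>j$ | $[i-A,\;W_k+j+2-A]$ |
| $b_c$ | $c<k$ | $[W_c-W_{c+1},\;W_c]$ |
| $b_c$ | $c=k$ | $[j,\;W_k]$ |
| $b_c$ | $c>k$ | $[-W,\;W_c]$ |

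These intervals are nonempty and lie in the windows. Write $e(v)=l(v)+d_v$. We use three facts:

- $e(a_i)=i\le N\le u(a_{i'})$, for all $i,i'$;
- $u(a_i)+A\le W_k+N+1$ for all $i$, and $u(a_i)+A\le W_k$ for $i\le j$;
- $e(b_c)\le0$, for $c>k$.

**The wires.**

1. $y\ge g_c$. Both lower bounds are 0. For $c\le k$ we have $u(g_c)=0$. For $c>k$, (4) gives $\theta_c+1\le W_k-N+1\le w_t$.
2. $b_c\ge h_c-1$. We have $u(h_c)-1=0\le W_c$. For $c\le k$ we have $l(b_c)\ge0$, and for $c>k$ we have $l(b_c)=l(h_c)$.
3. $y\ge a_i+A-2i+1$. On lower bounds, the right side is $1-i\le0$. On upper bounds with $i\le j$, it is at most $N+A-1\le W_K-N\le w_t$. With $i>j$, it is $W_k+j+3-2i\le W_k-j+1\le w_t$, by (4).
4. $x\ge b_c-W_c$. On upper bounds, both sides are 0. On lower bounds, the right side is $-W_{c+1}\le-W_k$ if $c<k$, is $j-W_k$ if $c=k$, and is less than $-W$ if $c>k$.

**The pairs on a machine.**

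1. $g_c$ and $h_c$. If $c\le k$, the order $g_c\to h_c$ is respected. If $c>k$, the pair is open, since $e(h_c)=\theta_c+1=u(g_c)$ and $e(g_c)=1=u(h_c)$.
2. $a_i$ and $a_{i'}$. The pair is open, by the first fact.
3. $a_i$ and $b_c$, with $c<k$. The order $a_i\to b_c$ is respected, since $i\le W_c-W_{c+1}$ and $u(a_i)+A\le W_k+N+1\le W_c$.
4. $a_i$ and $b_k$. If $i\le j$, the order $a_i\to b_k$ is respected, by the second fact. If $i>j$, the pair is open, since $e(b_k)=u(a_i)$ and $e(a_i)\le W_k$.
5. $a_i$ and $b_c$, with $c>k$. The pair is open, since $e(b_c)\le0\le u(a_i)$ and $e(a_i)\le W_c$.
6. $b_c$ and $b_{c'}$, in Family I. For every $c$,
$$e(b_c)\le(N+1)+W_1+2-A=W_K+N+2-N^2\le W_K.$$
So all these pairs are open.
7. $b_c$ and $b_{c'}$, in Family II, with $c<c'$. If $c>k$, the pair is open, by the third fact. If $c\le k$, the order $b_{c'}\to b_c$ is respected:
   - on upper bounds, $2W_{c'}+1\le W_c$;
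   - on lower bounds with $c=k$, $e(b_{c'})\le0\le j$;
   - on lower bounds with $c<k$, $e(b_{c'})\le2W_{c+1}+1\le3W_{c+1}=l(b_c)$.

The box is therefore stable. ∎
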